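\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\argmin}{\operatornamewithlimits{arg\,min}}

\begin{document}
\title{\bf Convergence of the Hybrid Perturbed DCA to Local Minimizers of Nonsmooth DC Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feng and Yuan [arXiv:2601.02084] proved that the cluster points of their hybrid perturbed difference-of-convex algorithm are almost surely d-stationary, and asked whether the entire sequence converges. We answer this question for the unmodified algorithm and replace d-stationarity by local optimality. For arbitrary convex components, every cluster point is almost surely a local minimizer. For subanalytic components, a bounded sequence of iterates almost surely has finite length if the set of local minimizers has codimension at least two. It also has finite length if that set has codimension one and the {\L}ojasiewicz exponent is below $2/3$. Both thresholds are sharp. We determine them for every power-law distribution of the perturbation radius. In particular, if the uniform random number defining the radius is squared and ties are rejected, then bounded iterates converge almost surely to a local minimizer of every subanalytic DC program. No smoothness, finite-max structure, genericity or strict saddle property is assumed.
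\end{abstract}

\section{Introduction}
We study the difference-of-convex (DC) program
\begin{equation}\label{eq:dc}
\min_{x\in\R^n}\ \zeta(x):=\phi(x)-\psi(x),
\end{equation}
where $\phi:\R^n\to(-\infty,+\infty]$ is proper, closed and convex, and $\psi:\R^n\to\R$ is convex. Both components may be nonsmooth. The proximal form of the DC algorithm (DCA) \cite{PL97} moves from $z$ to
\[
T(z,g):=\argmin_{x\in\R^n}\Big\{\phi(x)-\langle g,x-z\rangle+\frac\sigma2\|x-z\|^2\Big\},\qquad g\in\partial\psi(z).
\]
Its cluster points are critical, but they may still admit descent directions.

Pang, Razaviyayn and Alvarado \cite{PRA} showed how to reach d-stationary points, which admit no such direction, when $\psi$ is a finite maximum of smooth convex functions. Their method works with all nearly active pieces. Feng and Yuan \cite{FY} avoid forming this set by linearizing $\psi$ at a random nearby point. Their hybrid perturbed DCA is Algorithm~\ref{alg} with $s=1$. Under an exposedness condition on the active gradients, they proved that its cluster points are almost surely d-stationary. They left the convergence of the entire sequence open.

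\begin{algorithm}[htbp]
\caption{Hybrid perturbed DCA with radius exponent $s$ (for $s=1$, see \cite[Alg.~4]{FY})}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x^0\in\dom\zeta$, $\sigma>0$, $\eta\in(0,\sigma/2)$, $\bar\alpha>0$, $s>0$.
\FOR{$k=0,1,\dots$}
\STATE Draw $U_k\sim\mathrm{Unif}(0,1)$ and $\xi^k\sim\mathrm{Unif}(\mathbb S^{n-1})$, independent of each other and of the past.
\STATE Put $\alpha_k=\bar\alpha U_k^{1/s}$, $\hat x^k=x^k+\alpha_k\xi^k$, and $y^k=T(\hat x^k,g^k)$ with $g^k\in\partial\psi(\hat x^k)$.
\IF{$\zeta(y^k)\le\zeta(x^k)-\eta\|y^k-\hat x^k\|^2$}
\STATE Accept: $x^{k+1}=y^k$ and $r_k=\|y^k-\hat x^k\|$.
\ELSE
\STATE Reject: $x^{k+1}=T(x^k,\tilde g^k)$ with $\tilde g^k\in\partial\psi(x^k)$, and $r_k=\|x^{k+1}-x^k\|$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Several related results have appeared since. Le Thi, Huynh and Pham Dinh \cite{LHP26} obtain d-stationary cluster points for general continuous convex $\psi$. They also prove whole-sequence convergence of a deterministic method under the {\L}ojasiewicz inequality, when $\psi$ is a finite maximum of $C^{1,1}$ functions. The randomized methods of Niu \cite{Niu} and of Greenstein and Hallak \cite{GH} have d-stationary cluster points almost surely. All these guarantees are of first order. For proximal and stochastic subgradient methods, convergence to local minimizers is known under strict saddle or genericity hypotheses together with regularity \cite{DD,DDJ}. Without regularity it can fail for an open set of linear tilts \cite{Li}.

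The standard Kurdyka--{\L}ojasiewicz argument \cite{ABS} does not apply to Algorithm~\ref{alg}. The acceptance test charges for the move from $\hat x^k$ to $y^k$, but not for the move from $x^k$ to $\hat x^k$. An accepted step can therefore have length close to $\bar\alpha$ and produce almost no decrease. Even $\|x^{k+1}-x^k\|\to0$ can fail.

Convergence is decided by a competition between scales. Suppose that the acceptable points form a thin tube of volume $V$ around a set of codimension $\nu$. A perturbation of size about $\rho$ is then accepted with probability about $\rho^{s-\nu}V$, so short perturbations dominate exactly when $s<\nu$. The work lies in proving this for singular sets of minimizers, along which the width of the tube varies by arbitrary powers.

Our main contributions are as follows. We call Algorithm~\ref{alg} with a strict inequality in the test its \emph{strict variant}.
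\begin{itemize}
\item For all $\phi$ and $\psi$ as in \eqref{eq:dc}, every cluster point is almost surely a local minimizer (Theorem~\ref{thm:cluster}).
\item Let the program be subanalytic, and let $\nu\ge1$ be the codimension of its set of local minimizers. A bounded sequence of iterates almost surely converges to a local minimizer if $s<\nu$, or if the program has exponent $\theta<(\nu+1)/(\nu+2)$. The strict variant with $s<1$ needs no condition on $\nu$ or $\theta$ (Theorem~\ref{thm:main}).
\item Both inequalities are sharp (Theorem~\ref{thm:sharp}). Without the acceptance test, local optimality can fail for every square-summable sequence of radii (Proposition~\ref{prop:plain}).
\end{itemize}

Section~\ref{sec:pre} collects the tools and some examples. Section~\ref{sec:cluster} treats cluster points, and Section~\ref{sec:whole} treats the entire sequence. Section~\ref{sec:sharp} contains the counterexamples, and Section~\ref{sec:end} concludes.

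\paragraph{Notations} We write $B(x,\rho)$ for a closed ball, $\overline A$ for the closure of $A$, $\iota_A$ for its convex indicator, and $\vol$ for Lebesgue measure. We set $\dist(\cdot,\emptyset)=+\infty$. For a multi-index $p$, let $u^p=\prod_iu_i^{p_i}$ and $|p|=\sum_ip_i$. Positive constants $c,C$ may change from line to line, and $A\asymp A'$ means $cA\le A'\le CA$.

\section{Preliminaries and Motivating Examples}\label{sec:pre}
Let $\mathcal L\subseteq\dom\zeta$ be the set of local minimizers of $\zeta$. Every point of $\mathcal L$ is d-stationary. The set $\zeta(\mathcal L)$ is countable, since each of its elements is the minimum of $\zeta$ over a ball with rational center and radius.

Throughout, \emph{definable} means globally subanalytic \cite{DM}.

\begin{assumption}\label{ass}
The restrictions of $\phi$ and $\psi$ to every ball are definable.
\end{assumption}

This holds if each component is the sum of a real analytic function and a semialgebraic function. Under Assumption~\ref{ass}, we put $\nu:=n-\dim\mathcal L$. The models considered in \cite{FY} all satisfy the assumption.

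\begin{example}[Sparse regression]
Let $\zeta(x)=\frac12\|Ax-b\|^2+P(x)$ with $P$ piecewise affine, such as the $K$-sparse or the capped $\ell_1$ penalty. On a polyhedron where $P$ is affine, all points of $\mathcal L$ minimize the convex restriction of $\zeta$, so they share one value of $Ax$. Hence $\nu\ge\operatorname{rank}A$.
\end{example}

\begin{example}[Clustering]
At a local minimizer of the $K$-means objective, some center is the mean of a subset of the data. Hence $\nu$ is at least the dimension of the data space. For $K$-medians one can have $\nu=0$, already with one center and two data points.
\end{example}

We use the following known facts.
\begin{enumerate}
\item[(D1)] Sets described by first-order formulas in definable data are definable. If $A\ne\emptyset$ is definable, then $\overline A\setminus A$ and the set of discontinuities of a definable function on $A$ have dimension below $\dim A$. Taking closures preserves dimension. A definable subset of $\R^m$ with empty interior has dimension below $m$. The discrete fibers of a definable map have uniformly bounded cardinality \cite{DM}.
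\item[(D2)] A positive definable function of $t>0$ is at least $t^C$ for small $t$. A nonnegative one that tends to $0$ as $t\downarrow0$ is at most $t^c$ for small $t$ \cite{DM}.
\item[(D3)] If $A\subset\R^m$ is bounded and definable and $\dim A\le m'\le m$, then $\vol\{z\in B(x,\rho):\dist(z,A)\le t\}\le Ct^{m-m'}\rho^{m'}$ for all $x$ and all $t,\rho>0$ \cite[Ch.~5]{YC}.
\item[(D4)] Let $\Theta\in C^1(\R^n)$ be definable on balls, and let $\zeta^*\in\R$. On each bounded set there is $\theta\in[1/2,1)$ such that $|\Theta-\zeta^*|^\theta\le C\|\nabla\Theta\|$ wherever $|\Theta-\zeta^*|$ is small enough \cite{Kur}.
\item[(D5)] A compact subanalytic set is the analytic image of a compact analytic manifold of the same dimension \cite[Thm.~0.1]{BM}.
\item[(D6)] Let $G\not\equiv0$ be analytic near a point of $\R^n$. Some neighborhood of the point is the image of an $n$-dimensional manifold under a proper analytic map $\varpi$ with the following property. In suitable coordinates around each point, $G\circ\varpi$ and $\det\varpi'$ are monomials times nonvanishing analytic functions \cite{Hir}, \cite[Thm.~2.3]{Wat}.
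\end{enumerate}

\section{Cluster Points of the Hybrid Perturbed DCA}\label{sec:cluster}
Unless stated otherwise, all results hold for both variants of Algorithm~\ref{alg} and for any nonanticipating choice of subgradients. Let $\mathcal G_k$ be the history before $(U_k,\xi^k)$ is drawn, and let $\E_k=\E[\,\cdot\mid\mathcal G_k]$. Given $\mathcal G_k$, the point $\hat x^k$ has density
\begin{equation}\label{eq:density}
c_s\|z-x^k\|^{s-n},\qquad z\in B(x^k,\bar\alpha).
\end{equation}
Thus $\psi$ is almost surely differentiable at every $\hat x^k$. At a point $z$ of differentiability, write
\[
Tz:=T(z,\nabla\psi(z)),\qquad F(z):=\zeta(Tz)+\eta\|Tz-z\|^2 .
\]
Step $k$ is accepted if $F(\hat x^k)<\zeta(x^k)$. Every accepted step satisfies $\zeta(x^{k+1})\le F(\hat x^k)\le\zeta(x^k)$.

Let $g\in\partial\psi(z)$ and $y=T(z,g)$. The function
\[
m_{z,g}(w):=\phi(w)-\psi(z)-\langle g,w-z\rangle+\tfrac\sigma2\|w-z\|^2
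\]
is a $\sigma$-strongly convex majorant of $\zeta$. It equals $\zeta$ at $z$ and is minimized at $y$. By convexity of $\psi$,
\begin{equation}\label{eq:model}
\zeta(y)+\tfrac\sigma2\|y-z\|^2\le m_{z,g}(y)\le m_{z,g}(w)\qquad\text{for all }w.
\end{equation}
Taking $w=z$ shows that $F\le\zeta$ and that every step, accepted or not, satisfies
\begin{equation}\label{eq:descent}
\zeta(x^{k+1})\le\zeta(x^k)-\eta r_k^2 .
\end{equation}
Let $\zeta_\infty=\lim_k\zeta(x^k)$. The next proof combines \eqref{eq:model} with the classical covering argument for random search \cite{SW}.

\begin{theorem}\label{thm:cluster}
Almost surely, every cluster point $x^*$ of $\{x^k\}$ satisfies
\[
\zeta(x^*)=\zeta_\infty\le\zeta(w)\qquad\text{whenever }\|w-x^*\|<\bar\alpha .
\]
\end{theorem}
\begin{proof}
Consider the countably many pairs of rational open balls $B,B'$ with $\sup_{x\in B,z\in B'}\|x-z\|<\bar\alpha$. When $x^k\in B$, the probability $\Pp(\hat x^k\in B'\mid\mathcal G_k)$ is bounded below by a positive constant. By the conditional Borel--Cantelli lemma, the following holds almost surely for all pairs: if $x^k\in B$ infinitely often, then $\hat x^k\in B'$ infinitely often.

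Suppose that $\|w-x^*\|<\bar\alpha$ and $\zeta(w)<\zeta_\infty$. Since $\psi$ is locally Lipschitz, $m_{z,g}(w)\to\zeta(w)$ as $z\to w$. By \eqref{eq:model}, there is a pair with $x^*\in B$ and $F<\zeta_\infty$ on $B'$. A step with $\hat x^k\in B'$ is accepted and gives $\zeta(x^{k+1})<\zeta_\infty$, which is impossible. Finally, $\zeta(x^*)\le\zeta_\infty$ by lower semicontinuity.
\end{proof}

We next control the residuals $r_k$. The use of the dual DC objective for this purpose goes back to \cite{LHP18}.

\begin{lemma}[Residuals]\label{lem:res}
Suppose that Assumption~\ref{ass} holds.
\begin{enumerate}
\item[(i)] For each bounded set $B$ and each $\zeta^*\in\R$ there are $\theta\in[1/2,1)$ and $C$ such that
\begin{equation}\label{eq:KL}
(\zeta(y)-\zeta^*)^\theta\le C\|y-z\|
\end{equation}
whenever $z\in B$, $g\in\partial\psi(z)$, $y=T(z,g)$ and $0\le\zeta(y)-\zeta^*\le1/C$.
\item[(ii)] Let finite or infinite nonnegative sequences satisfy $h_0\le1$, $h_k-h_{k+1}\ge\eta r_k^2$ and $h_{k+1}^\theta\le Cr_k$. Then $\sum_{k\ge t}r_k\le C'h_t^{1-\theta}$ for all $t$. If $\theta>1/2$, then also $h_k\le C'k^{-1/(2\theta-1)}$.
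\end{enumerate}
\end{lemma}
\begin{proof}
(i) Put $\Theta=(\psi+\frac\sigma2\|\cdot\|^2)^*-(\phi+\frac\sigma2\|\cdot\|^2)^*$. Both conjugates have Lipschitz gradients. On a ball, the suprema defining them can therefore be restricted to a ball, so $\Theta$ is definable on balls. The vectors $\bar g=g+\sigma z$ form a bounded set, and
\[
\nabla\Theta(\bar g)=z-y,\qquad \zeta(y)\le\Theta(\bar g)=m_{z,g}(y)\le\zeta(y)+C\|y-z\|.
\]
If $\|y-z\|$ is small, (D4) gives \eqref{eq:KL}. Otherwise \eqref{eq:KL} holds after enlarging $C$.

(ii) If $h_{k+1}>h_k/2$, then $r_k\ge ch_k^\theta$, and hence $r_k\le Ch_k^{-\theta}(h_k-h_{k+1})$. If $h_{k+1}\le h_k/2$, we use $r_k\le(h_k/\eta)^{1/2}$. In both cases $r_k\le C(h_k^{1-\theta}-h_{k+1}^{1-\theta})$. If $\theta>1/2$ and $h_{k+1}>0$, both cases also give $h_{k+1}^{1-2\theta}-h_k^{1-2\theta}\ge c$. Summing these inequalities proves the claims.
\end{proof}

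\begin{definition}
The program has \emph{exponent} $\theta\in[1/2,1)$ if Lemma~\ref{lem:res}(i) holds with this $\theta$ for all $B$ and $\zeta^*$.
\end{definition}

\section{Convergence of the Entire Sequence}\label{sec:whole}
By Lemma~\ref{lem:res}, it remains to show that the accepted radii $\alpha_k$ are summable. We first localize the problem. Fix a value $\zeta^*$, normalized to be $0$, and a finite union $Q$ of closed balls such that $\zeta\ge0$ on a neighborhood of $Q$. For $0<h\le1$, define the \emph{acceptance sets} and their limit by
\[
S(h):=\{z\in Q:\ \nabla\psi(z)\text{ exists},\ \zeta(Tz)\ge0,\ 0<F(z)\le h\},\qquad Z:=\bigcap_{h>0}\overline{S(h)} .
\]
Let $\Gamma$ be the graph of $F$ over $S(1)$. Under Assumption~\ref{ass}, these sets are bounded and definable, and
\begin{equation}\label{eq:Z}
Z\subseteq\mathcal L,\qquad\dim Z\le n-1 .
\end{equation}
Indeed, if $z_i\in S(1/i)$ and $z_i\to z$, then $Tz_i\to z$ and $\zeta(Tz_i)\to0$. Thus $\zeta(z)\le0$, and $z\in\mathcal L$. The second claim follows from $Z\times\{0\}\subseteq\overline\Gamma\setminus\Gamma$.

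In Sections~\ref{sec:geo} and~\ref{sec:jumps} we suppose that Assumption~\ref{ass} holds, that $\vol S(h)>0$ for all $h>0$, and that $d$ is an integer with
\begin{equation}\label{eq:kappa}
\dim Z\le d,\qquad\kappa:=n-d-s>0 .
\end{equation}
In particular, $s<n$. Constants, and the meaning of ``small'', depend only on the program, the parameters, $\zeta^*$ and $Q$.

\subsection{Geometry of the acceptance sets}\label{sec:geo}
Computing volumes of sublevel sets by resolution of singularities is classical; see \cite{Wat}. We need estimates that remain uniform in small balls.

\begin{lemma}[Monomial charts]\label{lem:charts}
There are finitely many maps $(\pi,f):[0,1]^n\to\overline\Gamma$, analytic near the cube, with multi-indices $p,q$ depending on the map, that have the following properties. We have $f(u)=\omega(u)u^p$ with $\omega$ analytic and positive on the cube. Uniformly in $h\le1$ and in Borel sets $E\subseteq\R^n$,
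\begin{equation}\label{eq:charts}
\vol(S(h)\cap E)\asymp\sum_{\rm charts}\int_{(0,1)^n}\one\{f(u)\le h,\ \pi(u)\in E\}\,u^q\,du .
\end{equation}
\end{lemma}
\begin{proof}
Let $(\pi,f)$ be the map onto $\overline\Gamma$ given by (D5). Discard the components of its domain on which $\pi$ has rank below $n$ everywhere, since their images under $\pi$ are null. The projection of $\overline\Gamma\setminus\Gamma$ to $\R^n$ is also null. Hence $\pi\in S(1)$ and $f=F\circ\pi>0$ almost everywhere on the remaining components.

Apply (D6) locally to $f\det\pi'$. Each analytic factor of a monomial times a unit is again of that form. By compactness, finitely many coordinate cubes suffice. Split them into orthants and rescale. This gives $f=\omega u^p$ and $|\det\pi'|\asymp u^q$. On each open cube $\pi$ is a local diffeomorphism, so its fibers have bounded cardinality by (D1). The area formula now gives \eqref{eq:charts}.
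\end{proof}

Let $\lambda$ be the minimum of $(q_i+1)/p_i$ over all charts and all $i$ with $p_i>0$. In each chart put $I=\{i:q_i+1=\lambda p_i\}$, and let $j^*\ge1$ be the largest $|I|$. Define
\[
V_j(h):=h^\lambda\log^{j-1}(1/h)\quad(j\ge1),\qquad V_0:=0,\qquad V:=V_{j^*}.
\]
For $\emptyset\ne J\subseteq I$, we call $\Delta=\{u:u_J=0,\ 0<u_i<1\text{ for }i\notin J\}$ a \emph{face of order $|J|$}. We identify it with the open cube in $\R^{J^c}$, which is a point of measure one if $J^c=\emptyset$. Since $f=0$ on $\overline\Delta$, we have $\pi(\overline\Delta)\subseteq Z$.

The substitution $y_i=-p_i\log u_i$ gives
\begin{equation}\label{eq:gamma}
\int_{(0,1)^J}\one\{u_J^{p_J}\le t\}\,u_J^{q_J}\,du_J=c_J\int_{\log^+(1/t)}^\infty y^{|J|-1}e^{-\lambda y}\,dy .
\end{equation}
This is $\asymp V_{|J|}(t)$ for small $t$. For small $h$ and all $t\ge h$, it is at most $Ct^\lambda\log^{|J|-1}(1/h)$. Taking $t=Ch/u_{J^c}^{p_{J^c}}$, we obtain for every Borel set $E'\subseteq\Delta$
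\begin{equation}\label{eq:slice}
\int\one\{f\le h,\ u_{J^c}\in E'\}\,u^q\,du\le CV_{|J|}(h)\int_{E'}\prod_{i\notin J}u_i^{q_i-\lambda p_i}\,du_{J^c}.
\end{equation}
The exponent $q_i-\lambda p_i$ equals $-1$ for $i\in I$ and exceeds $-1$ otherwise.

Let $\theta$ be given by Lemma~\ref{lem:res} for $Q$ and $\zeta^*$. Using (D2), fix $0<\epsilon\le1-\theta$ such that $4\epsilon|p|\le1$ in every chart and, for small $h$,
\begin{equation}\label{eq:near}
\dist(z,Z)\le h^\epsilon\qquad\text{for all }z\in S(h).
\end{equation}

\begin{lemma}[Volume and average decrease]\label{lem:vol}
For small $h$ we have $\vol S(h)\le CV(h)$. Moreover, for all $x\in\R^n$ and $\rho>0$,
\begin{equation}\label{eq:avg}
\min\{1,\rho h^{-\epsilon}\}\,\vol\big(S(h)\cap B(x,\rho)\big)\le C\int_{S(h)\cap B(x,2\rho)}\Big(1-\frac{F(z)}h\Big)dz .
\end{equation}
\end{lemma}
\begin{proof}
For the first claim, use \eqref{eq:slice} with $J=I$. In charts with $I=\emptyset$, use $\one\{f\le h\}\le(Ch/u^p)^\lambda$.

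Put $\vartheta=\min\{1,\rho h^{-\epsilon}\}$. If $f(u)\le h$, then $u_i\le h^{2\epsilon}$ for some $i$ with $p_i\ge1$. Multiply this coordinate by $1-\vartheta/2$. The point $\pi(u)$ moves by at most $C\vartheta h^{2\epsilon}\le\rho$. The new value of $f$ is at most
\[
h(1-\vartheta/2)(1+C\vartheta h^{2\epsilon})\le h(1-\vartheta/4).
\]
For each $i$, this map is injective and changes the measure $u^qdu$ by a bounded factor. By \eqref{eq:charts},
\[
\vol\big(S(h)\cap B(x,\rho)\big)\le C\vol\big(S(h-\vartheta h/4)\cap B(x,2\rho)\big),
\]
which implies \eqref{eq:avg}.
\end{proof}

The next lemma splits $Z$ into layers along which the acceptance sets have a uniform size. Nested neighborhoods of strata with power-law widths have been used to study subgradient methods \cite{LS,CS}. Here the layers are selected by volume.

\begin{lemma}[Layers]\label{lem:layers}
There are compact definable sets $Z=X_0\supseteq\dots\supseteq X_L=\emptyset$, integers $j_l\in\{0,\dots,j^*\}$ and $a\in(0,\epsilon)$ with the following properties. Put
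\begin{align*}
N_l(\rho)&:=\{z:\dist(z,X_l)\le\rho,\ \dist(z,X_{l+1})\ge\rho^a\},\\
R_l(h)&:=\{z\in S(h/2):\dist(z,X_l)\le h^\epsilon\}.
\end{align*}
Then, for $l<L$, small $\rho$ and $h\le\rho^{1/a}$,
\begin{align}
\vol\big(R_l(h)\cap B(x,2\rho)\big)&\ge\rho^{d+\kappa/2}\,V_{j_l}(h)\qquad\text{for all }x\in N_l(\rho),\label{eq:lower}\\
\vol\big(S(h)\cap N_l(\rho)\big)&\le C|\log\rho|^nV_{j_l}(h)+\rho^aV(h).\label{eq:upper}
\end{align}
Moreover, some index $l^*$ satisfies $j_{l^*}=j^*$ and $X_{l^*}\ne X_{l^*+1}$.
\end{lemma}
\begin{proof}
\emph{Construction.} Let $X\subseteq Z$ be nonempty, compact and definable. For a face $\Delta$, let $O_\Delta$ be the interior in $\Delta$ of $\Delta\cap\pi^{-1}(X)$. For $z\in X$ and $1\le j\le j^*$, let $\gamma_j(z)$ be the supremum of all $\gamma\in(0,1]$ with the following property. For some face $\Delta$ of order $j$ and some coordinate projection $\Pi$ of $\R^{J^c}$ that deletes at most $d$ coordinates, the set
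\[
\Pi\{u\in\Delta:\ \pi(u)=z,\ B(u,\gamma)\subseteq O_\Delta\}
\]
contains a ball of radius $\gamma$. We use $\sup\emptyset=0$. The function $\gamma_j$ is definable. Put $P_j=\{\gamma_j>0\}$ and $P_0=X$.

The rank of $\pi|_\Delta$ is locally constant on a dense subset of $O_\Delta$, and it is at most $d$ because $\pi(\Delta)\subseteq Z$. At a point $u$ of this subset, the constant rank theorem shows that the fiber of $\pi|_\Delta$ is locally a graph over all but at most $d$ coordinates. Thus $\gamma_j(\pi(u))>0$. By continuity,
\begin{equation}\label{eq:OP}
\pi(O_\Delta)\subseteq\overline{P_j}\qquad\text{for every face of order }j.
\end{equation}

For $j\ge1$, let $Y_j$ be the set of points of $\overline{P_j}$ near which $\gamma_j|_{\overline{P_j}}$ is not bounded away from zero. This set is closed. Each of its points lies in the closure of $\overline{P_j}\setminus P_j$ or is a discontinuity of $\gamma_j|_{P_j}$. By (D1), $Y=\bigcup_{j\ge1}Y_j$ has dimension below $\dim X$. The sets
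\[
X^{(j)}:=Y\cup\bigcup_{j\le i\le j^*}\overline{P_i},\qquad j=0,\dots,j^*+1,
\]
decrease from $X$ to $Y$. Give the layer $X^{(j)}\setminus X^{(j+1)}$ the label $j$. Start from $X=Z$, and repeat with $Y$ in place of $X$ until $Y=\emptyset$. This yields the sets $X_l$ and their labels $j_l$. They have two properties.
\begin{enumerate}
\item[(P1)] In a face of order above $j_l$, the preimage of $X_l\setminus X_{l+1}$ has empty interior. This follows from \eqref{eq:OP}.
\item[(P2)] If $j_l=j\ge1$ and $t$ is small, then the corresponding function $\gamma_j$ is at least $t^C$ on $\{z\in X_l:\dist(z,X_{l+1})\ge t\}$. Indeed, this set is a compact subset of $\overline{P_j}\setminus Y_j$, so the infimum is positive and (D2) applies.
\end{enumerate}
A face of order $j^*$ is partitioned by the preimages of the layers, and one of these has nonempty interior. By (P1), that layer provides $l^*$.

It remains to prove \eqref{eq:lower} and \eqref{eq:upper}. We show that each holds for every sufficiently small $a$.

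\emph{Lower bound.} We may assume $j=j_l\ge1$. Let $z$ be a point of $X_l$ nearest to $x$. Then $\dist(z,X_{l+1})\ge\rho^a/2$. By (P2), $\gamma_j(z)>\gamma:=\rho^{Ca}$, with $C$ independent of $a$. Take $\Delta$ and $\Pi$ from the definition of $\gamma_j(z)$, and put
\[
E'=\{u'\in\Delta:\ B(u',\gamma/2)\subseteq O_\Delta,\ \|\pi(u')-z\|\le\rho/2\}.
\]
The map $\pi$ is Lipschitz. Hence, over each point of a ball of radius $\gamma$, the $\Pi$-fiber of $E'$ contains a ball of radius $c\gamma\rho$. By Fubini's theorem, $E'$ has measure at least $c\gamma^n\rho^d$ in $\Delta$. All free coordinates on $E'$ are at least $\gamma/2$, and $\pi(E')\subseteq X_l$ by \eqref{eq:OP}.

Consider the points $u$ with $u_{J^c}\in E'$, $u_J\in(0,h^{2\epsilon})^J$ and $u_J^{p_J}\le ch$. For small $c$ they satisfy $f(u)\le h/2$. Their images lie within $Ch^{2\epsilon}\le\min\{h^\epsilon,\rho/2\}$ of $\pi(E')$. Rescale $u_J$ by $h^{2\epsilon}$ and apply \eqref{eq:gamma} with $t=ch^{1-2\epsilon|p_J|}\le h^{1/2}$. This shows that these points have $u^qdu$-measure at least $c\gamma^{n+|q|}\rho^dV_j(h)$. For small $a$, \eqref{eq:charts} gives \eqref{eq:lower}.

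\emph{Upper bound.} Fix a chart. Put $\rho_t=\rho^{\chi^t}$ for $t=0,\dots,n+1$, where $\chi\in(0,1)$ is chosen below. For each $u$ there is $t\le n$ such that no coordinate of $u$ lies in $(\rho_t,\rho_{t+1}]$. Let $J=\{i\in I:u_i\le\rho_t\}$, so that $u_i>\rho_{t+1}$ for $i\in I\setminus J$. We bound the contribution of each pair $(t,J)$ to \eqref{eq:charts} with $E=N_l(\rho)$.

If $J=\emptyset$, take $\lambda'>\lambda$ with $q_i+1>\lambda'p_i$ for all $i\notin I$. From $\one\{f\le h\}\le(Ch/u^p)^{\lambda'}$ we obtain the bound $Ch^{\lambda'}\rho^{-C}$. For small $a$, this is at most $\rho V(h)$.

If $1\le|J|\le j_l$, then \eqref{eq:slice} gives the bound $C|\log\rho|^nV_{j_l}(h)$.

If $|J|>j_l$, let $u'$ be the projection of $u$ onto the face $\Delta$ of $J$. Then $\dist(\pi(u'),X_l)\le C\rho_t$. By compactness and (D2), $u'$ lies within $C\rho_t^{c}$ of a point $u''\in\overline\Delta\cap\pi^{-1}(X_l)$, where $c\le1$. (If this set is empty, there is no contribution for small $\rho$.) When $a<c\chi^n$, we have
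\[
\dist(\pi(u''),X_{l+1})\ge\rho^a-C\rho_t^c>0 .
\]
So $u''$ lies in $\overline\Delta\cap\pi^{-1}(X_l\setminus X_{l+1})$, which has dimension below $\dim\Delta$ by (P1). By (D3), the possible points $u'$ form a set of measure at most $C\rho_t^c$.

In \eqref{eq:slice}, the factors with $i\in I\setminus J$ have product at most $\rho_{t+1}^{-n}=\rho_t^{-n\chi}$. The product of the other factors is integrable to some power above one. H\"older's inequality bounds the contribution by $C\rho_t^{c'-n\chi}V(h)$, with $c'\in(0,1)$ independent of $\chi$. Choose $\chi=c'/(2n)$ and $a<c'\chi^n/2$. Summing over the charts and the pairs $(t,J)$ proves \eqref{eq:upper}.
\end{proof}

\subsection{Jumps of the iterates}\label{sec:jumps}
Write $h_k=\zeta(x^k)$. In this subsection we condition on the history up to some iteration and renumber that iteration as $0$. We assume that $x^0\in Q$ and that $h_0>0$ is small. All estimates are uniform in the history.

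Call step $k$ \emph{regular} if $h_{k+1}>0$, $x^{k+1}\in Q$, and the step is either rejected or has $\hat x^k\in S(h_k)$. For the analysis only, let an \emph{alarm} ring at step $k$ with probability $V(h_k)$, using independent randomness that we add to the filtration. The alarm provides a reference rate against which rare steps are compared. Let $\tau\le\infty$ be the first step that is irregular or at which the alarm rings. At most one alarm rings in the steps $k\le\tau$, so
\begin{equation}\label{eq:clock}
\E\sum_{k\le\tau}V(h_k)\le1 .
\end{equation}

Only finitely many level sets of the definable function $F|_{S(1)}$ have positive volume. Since $h_0$ is small, a step $k\le\tau$ with $\hat x^k\in S(h_k)$ is therefore almost surely accepted in both variants.

A \emph{jump} is an accepted step $k<\tau$ with $\alpha_k\ge h_k^\epsilon$ or $h_{k+1}\le h_k/2$. It starts at $x^k$, lands at $\hat x^k$, and has length $\alpha_k$. Consider the polygonal path through the iterates and the accepted points $\hat x^k$. We call all its segments other than jumps the \emph{drift}. Step $k$ belongs to \emph{stage} $m$ if $2^{-m-1}<h_k\le2^{-m}$. Let $m_0$ be the stage of step $0$.

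\begin{lemma}[Drift and number of jumps]\label{lem:drift}
There is an event of probability at least $1-C/m_0$ on which the following holds. For each fixed $\delta>0$, if $h_0$ is small in terms of $\delta$, then for all finite $t\le\tau$
\begin{equation}\label{eq:drift}
\text{the drift in steps }[t,\tau)\text{ has length at most }h_t^{\epsilon/2},\qquad\sum_{\text{jumps }k\ge t}h_k^\delta\le h_t^{\delta/2}.
\end{equation}
\end{lemma}
\begin{proof}
For $k\le\tau$, put $w_k=\min\{1,\alpha_kh_k^{-\epsilon}\}\one\{\hat x^k\in S(h_k)\}$. Radii above $\bar\alpha/2$ contribute at most $CV(h_k)$ to $\E_kw_k$. Split the other radii into the shells $(\rho/2,\rho]$ with $\rho=2^{-i}\bar\alpha$, $i\ge1$, and apply \eqref{eq:avg} to each. Since $s<n$, we have $\sum_{\rho\ge\|z-x^k\|/2}\rho^{s-n}\le C\|z-x^k\|^{s-n}$. By \eqref{eq:density},
\[
\E_kw_k\le C\,\E_k\Big[\Big(1-\frac{F(\hat x^k)}{h_k}\Big)\one\{\hat x^k\in S(h_k)\}\Big]+CV(h_k).
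\]
The quantity in brackets is at most $\min\{1,1-h_{k+1}/h_k\}$, and its sum over one stage is at most $2$. Together with \eqref{eq:clock}, this shows that the sum of $w_k$ over stage $m$ has expectation at most $C$.

By Markov's inequality, with probability at least $1-C/m_0$ this sum is at most $m^2$ for every $m\ge m_0$. In that case stage $m$ contains at most $m^2+1$ jumps, and its other accepted radii sum to at most $m^22^{-m\epsilon}$. Summing over the stages and using Lemma~\ref{lem:res} for the residuals gives \eqref{eq:drift}.
\end{proof}

The key point is that a long step cannot leave a layer early and cannot enter it late. Put $b=\min\{a,\kappa/8\}/(n+2)$. Fix $l<L$, $\beta\in(0,a]$ and $m\ge m_0$, and let $\rho=2^{-m\beta}$. The following terms apply to the steps $k\le\tau$ with $h_k\le2^{-m}$.
\begin{itemize}
\item Such a step is \emph{early} if $V_{j_l}(h_k)\ge\rho^{\kappa/4}V(h_k)$, and \emph{late} otherwise. The ratio $V_{j_l}(h_k)/V(h_k)$ is nonincreasing in $k$, so early steps precede late ones.
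\item It is \emph{long} if $\hat x^k\in S(h_k)$ and $\alpha_k>\rho^b$. It is a \emph{return} if $\hat x^k\in R_l(h_k)$.
\item It is an \emph{exit} if it is early, $x^k\in N_l(\rho)$, at most two returns precede it, and it either is long or rings the alarm.
\item It is an \emph{entry} if it is late and long, and $\hat x^k\in N_l(\rho)$.
\end{itemize}

\begin{lemma}[No exit and no entry]\label{lem:forbid}
For small $\rho$, the probability that an exit or an entry occurs is at most $2\rho^b$.
\end{lemma}
\begin{proof}
We have $h_k\le\rho^{1/a}$, so Lemma~\ref{lem:layers} applies. At distances above $\rho^b$, the density \eqref{eq:density} is at most $C\rho^{-nb}$.

Consider the early steps with $x^k\in N_l(\rho)$ that are preceded by at most two returns. Whether step $k$ is among them is determined by $\mathcal G_k$. Each of them is an exit with conditional probability at most $C\rho^{-nb}V(h_k)$. By \eqref{eq:lower}, it is a return with conditional probability at least
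\[
c\rho^{s-n}\rho^{d+\kappa/2}V_{j_l}(h_k)\ge c\rho^{-\kappa/4}V(h_k).
\]
At most three of these steps are returns. Hence the expected number of exits is at most $C\rho^{\kappa/4-nb}\le\rho^b$.

By \eqref{eq:upper}, a late step is an entry with conditional probability at most
\[
C\rho^{-nb}\big(|\log\rho|^n\rho^{\kappa/4}+\rho^a\big)V(h_k)\le\rho^bV(h_k).
\]
By \eqref{eq:clock}, the expected number of entries is at most $\rho^b$.
\end{proof}

Starting from $M_0=0$ and $\delta_0=a/2$, define
\[
\mathcal B_l=\Big\{\frac{\delta_l}2\Big(\frac b2\Big)^i:0\le i\le M_l+1\Big\},\quad\beta_l=\min\mathcal B_l,\quad\delta_{l+1}=\frac{a\beta_l}4,\quad M_{l+1}=2M_l+1 .
\]
Let $\mathcal E$ be the event of Lemma~\ref{lem:drift}, intersected with the event that no exit or entry occurs for any $l<L$, $\beta\in\mathcal B_l$ and $m\ge m_0$. By Lemmas~\ref{lem:drift} and~\ref{lem:forbid}, $\Pp(\mathcal E)\to1$ as $h_0\to0$.

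\begin{lemma}[Boundedly many exceptional jumps]\label{lem:ind}
On $\mathcal E$, for small $h_0$, the following holds for $l=0,\dots,L$.
\begin{quote}
$(A_l)$ Let $t\le t'\le\tau$, with $t$ finite. Suppose that no jump in $[t,t')$ lands within $h_t^{\delta_l}$ of $X_l$. Then, apart from at most $M_l$ exceptions, the jumps in $[t,t')$ have total length at most $h_t^{\delta_l}$.
\end{quote}
In particular, since $X_L=\emptyset$, the path up to time $\tau$ has finite length.
\end{lemma}
\begin{proof}
By \eqref{eq:near}, an interval as in $(A_0)$ contains no jump. Assume $(A_l)$, write $\delta=\delta_l$ and $M=M_l$, and let $[t,t')$ satisfy the hypothesis of $(A_{l+1})$.

Put $v_0=t$. Let $v_1$ be the first jump in $[t,t')$ that lands within $h_t^\delta$ of $X_l$. For $i\ge1$, let $v_{i+1}$ be the first jump in $(v_i,t')$ that lands within $h_{v_i}^\delta$ of $X_l$. We call $v_1,v_2,\dots$ the \emph{visits}. Statement $(A_l)$ applies before the first visit, between consecutive visits, and after the last visit if there is one.

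Fix $i\ge1$ such that $v_{i+1}$ exists. The \emph{excursion} is the path from $\hat x^{v_i}$ to $\hat x^{v_{i+1}}$. Let $m$ be the stage of $v_{i-1}$, and put $H=2^{-m}$. We make three observations.

First, among the steps $k<v_{i+1}$ with $h_k\le H$, at most two are returns. A return before $v_{i-1}$ would force $h_{v_{i-1}}\le H/2$, which is false. A return in $[v_{i-1},v_{i+1})$ is a jump landing within $h_k^\epsilon$ of $X_l$, so it is a visit.

Second, the drift of the excursion is at most $H^\delta$. Apart from at most $M+1$ exceptions, its jumps also have total length at most $H^\delta$. The $M+2$ intervals $(H^{2\beta},H^{b\beta}]$, $\beta\in\mathcal B_l$, are disjoint and lie above $H^\delta$. We can therefore choose $\rho=H^\beta$, with $\beta\in\mathcal B_l$, such that no jump of the excursion has length in $(\rho^2,\rho^b]$. For this $\rho$,
\begin{equation}\label{eq:gap}
\text{the excursion without its long jumps has length at most }(M+3)\rho^2 .
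\end{equation}

Third, both ends of the excursion lie within $H^\delta\le\rho^2$ of $X_l$. Their distance from $X_{l+1}$ exceeds $h_t^{\delta_{l+1}}\ge(H/2)^{\delta_{l+1}}\ge2\rho^a$. Hence every point within $(M+3)\rho^2$ of either end belongs to $N_l(\rho)$.

Suppose that the excursion contains a long jump. By \eqref{eq:gap}, the first long jump starts in $N_l(\rho)$ and the last one lands in $N_l(\rho)$. If the first is early, it is an exit. Otherwise the last is late, and it is an entry. Both are excluded on $\mathcal E$. Consequently,
\begin{equation}\label{eq:exc}
\text{the excursion has length at most }(M+3)H^{2\beta_l}\le h_{v_{i-1}}^{\beta_l}.
\end{equation}

By \eqref{eq:drift}, all excursions together have length at most $h_t^{\beta_l}+h_t^{\beta_l/2}$. The remaining jumps are $v_1$, those before $v_1$, and those after the last visit. Apart from at most $2M+1$ exceptions, they have total length at most $2h_t^\delta$. Since $\delta_{l+1}<\beta_l/2<\delta$, this proves $(A_{l+1})$.
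\end{proof}

It remains to remove the alarm. Fix $z^*\in X_{l^*}\setminus X_{l^*+1}$. Fix $\rho_*<\bar\alpha/4$ so small that Lemma~\ref{lem:layers} applies with $\rho=\rho_*$, that $z^*\in N_{l^*}(\rho_*)$, and that $\dist(z^*,X_{l^*+1})\ge3\rho_*$.

\begin{lemma}[Finite length with positive probability]\label{lem:pos}
There are $p_0,\bar h>0$ with the following property. If $x^0\in Q\cap B(z^*,\bar\alpha/4)$ and $0<h_0\le\bar h$, then the probability that all steps are regular and the path has infinite length is at most $1-p_0$.
\end{lemma}
\begin{proof}
Call step $k$ a \emph{success} if $\hat x^k\in R_{l^*}(h_k)\cap B(z^*,2\rho_*)$ and the alarm does not ring. Call it a \emph{failure} if it is not a success and either the alarm rings, or $\hat x^k\in S(h_k)$ and $\alpha_k>\bar\alpha/(8M_L+8)$. Observe the steps until the first success, the first failure, the first irregular step, or the first departure from $B(z^*,\bar\alpha/2)$.

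Each observed step is a success with conditional probability at least $cV(h_k)$, by \eqref{eq:lower}. It is a failure with conditional probability at most $CV(h_k)$, by Lemma~\ref{lem:vol}. So the observation ends in a failure with probability at most $C/(C+c)=:1-2p_0$. Take $\bar h$ so small that $\Pp(\mathcal E)\ge1-p_0$.

Suppose that $\mathcal E$ occurs, that all steps are regular, and that the observation does not end in a failure. By Lemma~\ref{lem:ind}, it suffices to show that $\tau=\infty$.

If no success is observed, then $(A_L)$ and \eqref{eq:drift} bound the length of the observed path by $\bar\alpha/8+h_0^{\delta_L}+h_0^{\epsilon/2}<\bar\alpha/4$. The observation therefore never ends, no alarm rings, and $\tau=\infty$.

Now let a success be observed at step $t$. Then $t<\tau$. Suppose that $\tau<\infty$, so that the alarm rings at step $\tau$. Define the visits in $[t,\tau)$ as in the preceding proof, with $l=l^*$. Then $v_0=v_1=t$, and $\dist(\hat x^t,X_{l+1})\ge\rho_*$. Since $j_l=j^*$, no step is late.

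Assume that $\dist(\hat x^{v_i},X_{l+1})\ge\rho_*/2$. Choose $\rho$ for the next excursion as in \eqref{eq:gap}. For small $h_0$ we have $\rho_*/2\ge2\rho^a$, so the first long jump of this excursion would be an exit. Hence there is none, and \eqref{eq:exc} holds. The bounds \eqref{eq:exc} sum to at most $\rho_*/2$. By induction, every visit lands at distance at least $\rho_*/2$ from $X_{l+1}$.

The same argument applies to the path from the last visit to $x^\tau$. For a suitable $\rho$ this path has no long jump, so $x^\tau\in N_l(\rho)$. At most two returns precede step $\tau$. The alarm at step $\tau$ is thus an exit, which contradicts $\mathcal E$.
\end{proof}

\subsection{The convergence theorem}
We can now prove the main result.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass} and one of the following conditions hold:
\begin{enumerate}
\item[(a)] $s<\nu$;
\item[(b)] $\nu\ge1$, and the program has an exponent $\theta<(\nu+1)/(\nu+2)$;
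\item[(c)] $s<1$, and the strict variant is used.
\end{enumerate}
Then, almost surely on the event that $\{x^k\}$ is bounded, $\sum_k\|x^{k+1}-x^k\|<\infty$. The limit $x^*$ minimizes $\zeta$ over $\{w:\|w-x^*\|<\bar\alpha\}$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:cluster}, only finite length has to be proved. Consider a bounded run with cluster set $\Omega$. Choose a finite union $Q$ of rational closed balls with
\[
\Omega\subset\operatorname{int}Q,\qquad Q\subseteq\Omega+B(0,\bar\alpha/8).
\]
By Theorem~\ref{thm:cluster}, $\zeta_\infty\in\zeta(\mathcal L)$, and $\zeta\ge\zeta_\infty$ within distance $\bar\alpha/2$ of $Q$. Only countably many pairs $(\zeta_\infty,Q)$ can arise. We may therefore fix one pair, normalize $\zeta_\infty=0$, and argue almost surely on the event that the run has these properties. Then $h_k\to0$ and $r_k\to0$. Eventually all iterates and all accepted points $\hat x^k$ lie in $Q$.

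\emph{Cases (a) and (c).} Suppose first that $h_k=0$ for some $k$. All later residuals then vanish. In case (c), no later step is accepted. In case (a), an accepted step with large $k$ has $\hat x^k=x^{k+1}\in\mathcal L$, and $\mathcal L$ is a null set. In both cases the sequence is almost surely eventually constant.

Now suppose that $h_k>0$ for all $k$. Then all steps from some index $k_1$ on are regular. If $\vol S(h)=0$ for some $h>0$, only finitely many steps are accepted, and Lemma~\ref{lem:res} gives finite length.

Otherwise, by \eqref{eq:Z}, condition \eqref{eq:kappa} holds with $d=n-\nu$ in case (a) and with $d=n-1$ in case (c). For fixed $k_1$, let $\mathcal A$ be the event that all steps $k\ge k_1$ are regular and the length is infinite. By L\'evy's zero--one law, $\Pp(\mathcal A\mid\mathcal G_k)\to1$ almost surely on $\mathcal A$. On the other hand, $z^*\in Q$ lies within $\bar\alpha/8$ of a cluster point. So infinitely many $k>k_1$ satisfy the hypotheses of Lemma~\ref{lem:pos}, and for these $\Pp(\mathcal A\mid\mathcal G_k)\le1-p_0$. Thus $\mathcal A$ almost surely fails on the event under consideration, for every $k_1$.

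\emph{Case (b).} By (a), we may assume $s\ge\nu$. We may also increase $\theta$ slightly so that $\theta>1/2$. Choose $\gamma$ with $1/\nu<\gamma<(1-\theta)/(2\theta-1)$.

Let $z\in Q$ have a small value $\zeta(z)$, and let $y=T(z,g)$ with $g\in\partial\psi(z)$. Strong convexity gives $m_{z,g}(y)\le\zeta(z)-\frac\sigma2\|y-z\|^2$. Suppose that $\|y-z\|>\bar\alpha/2$. At the point of $[z,y]$ at distance $\bar\alpha/2$ from $z$, convexity would give $\zeta\le m_{z,g}\le\zeta(z)-\sigma\bar\alpha^2/8<0$, which is impossible. Hence $\|y-z\|\le\bar\alpha/2$ and $\zeta(y)\ge0$.

For large $k$, start an unperturbed proximal DCA at $x^{k+1}$. By the last paragraph and Lemma~\ref{lem:res}, applied inductively, it stays within $Ch_k^{1-\theta}$ of $x^{k+1}$, and hence in $Q$. It has finite length, and its values tend to $0$ by \eqref{eq:KL}. Its limit therefore lies in $\mathcal L\cap Q$. By the rate in Lemma~\ref{lem:res}, every accepted step with large $k$ satisfies
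\[
\dist(\hat x^k,\mathcal L\cap Q)\le Ch_k^{1-\theta}\le k^{-\gamma}.
\]
Summing over the dyadic shells $\rho=2^{-i}\bar\alpha$, $i\ge0$, and using (D3), we get
\[
\E_k\big[\alpha_k\one\{\dist(\hat x^k,\mathcal L\cap Q)\le k^{-\gamma}\}\big]\le Ck^{-\gamma\nu}\sum_\rho\rho^{1+s-\nu}\le Ck^{-\gamma\nu}.
\]
Since $\gamma\nu>1$, the accepted radii are almost surely summable. The residuals are summable by Lemma~\ref{lem:res}.
\end{proof}

\begin{remark}
If $\zeta$ has bounded level sets, as assumed in \cite{FY}, every run is bounded by \eqref{eq:descent}. For the original choice $s=1$, case (a) covers all programs with $\nu\ge2$, however degenerate their minimizers are. This includes sparse regression with $\operatorname{rank}A\ge2$ and $K$-means in dimension at least two. Case (c), for instance with $\alpha_k=\bar\alpha U_k^2$, also covers $K$-medians.
\end{remark}

\section{Sharpness of the Convergence Conditions}\label{sec:sharp}
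Neither inequality in Theorem~\ref{thm:main}(a),(b) can be relaxed to an equality, even for convex programs.

\begin{theorem}\label{thm:sharp}
Let $1\le\nu\le n-1$ and $s\ge\nu$. For $x=(u,v)\in\R^{n-\nu}\times\R^\nu$, let
\[
\phi(u,v)=\iota_{B(0,1)}(u)+\|v\|^{\nu+2},\qquad\psi=0 .
\]
This semialgebraic program has bounded level sets, minimizers of codimension $\nu$, and exponent $(\nu+1)/(\nu+2)$. If $v^0\ne0$, then $\limsup_k\|x^{k+1}-x^k\|>0$ almost surely, for all $\sigma$, $\eta$ and $\bar\alpha$.
\end{theorem}
\begin{proof}
The map $T$ projects $u$ onto the unit ball. It sends $v$ to the point $v'$ with $v=(1+C_0\|v'\|^\nu)v'$, where $C_0=(\nu+2)/\sigma$. Thus $\|Tz-z\|\ge C_0\zeta(Tz)^{(\nu+1)/(\nu+2)}$, which gives the exponent.

Almost surely, $\rho_k=\|v^k\|$ is positive and nonincreasing, and it tends to $0$ by Theorem~\ref{thm:cluster}. Put $W_k=1+\log(\rho_0/\rho_k)$. A rejected step increases $W_k$ by at most $C_0\rho_k^\nu$. An accepted step has $\|\hat v^k\|\le C_1\rho_{k+1}\le C_1\rho_k$, so it increases $W_k$ by at most $\log(C_1\rho_k/\|\hat v^k\|)$.

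Since $s\ge\nu$, integrating \eqref{eq:density} over $u$ bounds the density of $\hat v^k$ at $v$ by $C(1+\log^+(1/\|v-v^k\|))$. Rescaling $v$ by $\rho_k$ now gives
\[
\E_kW_{k+1}\le(1+C\rho_k^\nu)W_k .
\]
So $W_k/\prod_{i<k}(1+C\rho_i^\nu)$ is a nonnegative supermartingale and is almost surely bounded. Since $W_k\to\infty$, we obtain $\sum_k\rho_k^\nu=\infty$.

Put $\ell=\min\{\bar\alpha,1\}/4$. For large $k$, the event
\[
\|\hat u^k\|\le1,\qquad\ell\le\|\hat u^k-u^k\|\le2\ell,\qquad\|\hat v^k\|<\rho_k
\]
has conditional probability at least $c\rho_k^\nu$. By the conditional Borel--Cantelli lemma, it occurs infinitely often. Each time, $F(\hat x^k)\le\zeta(\hat x^k)<\zeta(x^k)$, so the step is accepted and $\|x^{k+1}-x^k\|\ge\ell$.
\end{proof}

\begin{remark}
For $s=\nu=1$, the example satisfies all the assumptions that \cite{FY} places on the program. Those assumptions alone therefore do not give convergence of the entire sequence. Sampling uniformly in the ball corresponds to $s=n$, and it fails in every codimension $1\le\nu\le n-1$. The strict test in Theorem~\ref{thm:main}(c) is also needed: for $\zeta=\iota_{B(0,1)}$, the original test accepts every feasible perturbation.
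\end{remark}

Finally, local optimality depends on the acceptance test. The perturbed DCA \cite[Alg.~3]{FY} always sets $x^{k+1}=T(\hat x^k,g^k)$ and uses square-summable radii.

\begin{proposition}\label{prop:plain}
Fix $\sigma>0$ and deterministic radii $\alpha_k>0$ with $\sum_k\alpha_k^2<\infty$. There is a semialgebraic program in $\R^3$ with bounded level sets on which the perturbed DCA, started at $0$, converges with probability at least $1/2$ to a point that is not a local minimizer.
\end{proposition}
\begin{proof}
For $x=(t,y)\in\R\times\R^2$ and $M>0$, let
\[
\phi(x)=M\|y\|_1+\|x\|^2+\iota_{B(0,M)}(x),\qquad\psi(x)=\max\{M\|y\|_1,\,2t^2\}.
\]
Since $\zeta(t,0)=-t^2$ for $|t|\le M$, the origin is not a local minimizer. On $G=\{x\in B(0,M):M\|y\|_1>2t^2\}$ we have $T(x,g)=\varrho x$, where $\varrho=\sigma/(\sigma+2)$.

The vectors $z^k=\sum_{i\le k}\varrho^{k-i}\alpha_i\xi^i$ tend to $0$ and have rotation-invariant laws. On a sphere of radius $R\le M$, the complement of $G$ lies in $\{\|y\|\le2R^2/M\}$, which has relative area at most $4R^2/M^2$. Hence
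\[
\sum_k\Pp(z^k\notin G)\le\frac4{M^2}\sum_k\E\|z^k\|^2=\frac{4\sum_k\alpha_k^2}{M^2(1-\varrho^2)}\le\frac12
\]
for large $M$. If all $z^k$ lie in $G$, then $\hat x^k=z^k$ for all $k$, and $x^k\to0$.
\end{proof}

\section{Conclusion}\label{sec:end}
The cluster points of the hybrid perturbed DCA are almost surely local minimizers for every program of the form \eqref{eq:dc}. For subanalytic programs, convergence of the entire sequence is governed by the law of the perturbation radius, the codimension of the minimizers and the {\L}ojasiewicz exponent, and we determined the sharp thresholds. With $s<1$ and a strict test, bounded iterates converge almost surely to a single local minimizer on every such program, at no extra cost per iteration. These results are asymptotic. A polynomial running time cannot be expected in this generality, because finding a local minimizer of a quadratic function over a polytope is already NP-hard \cite{AZ}.

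\begin{thebibliography}{99}
\bibitem{AZ} A.~A. Ahmadi and J.~Zhang, \emph{On the complexity of finding a local minimizer of a quadratic function over a polytope}, Math. Program., 195 (2022), pp.~783--792.
\bibitem{ABS} H.~Attouch, J.~Bolte, and B.~F. Svaiter, \emph{Convergence of descent methods for semi-algebraic and tame problems}, Math. Program., 137 (2013), pp.~91--129.
\bibitem{BM} E.~Bierstone and P.~D. Milman, \emph{Semianalytic and subanalytic sets}, Publ. Math. IH\'ES, 67 (1988), pp.~5--42.
\bibitem{CS} E.~Chzhen and S.~Schechtman, \emph{On convergence rates of subgradient descent on semialgebraic functions}, arXiv:2604.17060, 2026.
\bibitem{DD} D.~Davis and D.~Drusvyatskiy, \emph{Proximal methods avoid active strict saddles of weakly convex functions}, Found. Comput. Math., 22 (2022), pp.~561--606.
\bibitem{DDJ} D.~Davis, D.~Drusvyatskiy, and L.~Jiang, \emph{Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization}, arXiv:2108.11832, 2021.
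\bibitem{DM} L.~van den Dries and C.~Miller, \emph{Geometric categories and o-minimal structures}, Duke Math. J., 84 (1996), pp.~497--540.
\bibitem{FY} Z.~Feng and Y.~Yuan, \emph{A perturbed DCA for computing d-stationary points of nonsmooth DC programs}, arXiv:2601.02084, version of 31 July 2026.
\bibitem{GH} D.~Greenstein and N.~Hallak, \emph{Achieving directional-stationarity from a single random direction step}, arXiv:2605.22045, 2026.
\bibitem{Hir} H.~Hironaka, \emph{Resolution of singularities of an algebraic variety over a field of characteristic zero I, II}, Ann. of Math., 79 (1964), pp.~109--326.
\bibitem{Kur} K.~Kurdyka, \emph{On gradients of functions definable in o-minimal structures}, Ann. Inst. Fourier, 48 (1998), pp.~769--783.
\bibitem{LS} L.~Lai and M.~Song, \emph{On the diameter of subgradient sequences in o-minimal structures}, preprint, 2025.
\bibitem{LHP18} H.~A. Le Thi, V.~N. Huynh, and T.~Pham Dinh, \emph{Convergence analysis of difference-of-convex algorithm with subanalytic data}, J. Optim. Theory Appl., 179 (2018), pp.~103--126.
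\bibitem{LHP26} H.~A. Le Thi, V.~N. Huynh, and T.~Pham Dinh, \emph{Finding directional stationary points of DC programs}, arXiv:2605.15838, 2026.
\bibitem{Li} J.~Li, \emph{Nonminimizing attraction of stochastic subgradient methods on semialgebraic functions}, arXiv:2610.11298, 2026.
\bibitem{Niu} Y.-S. Niu, \emph{RA-DCA: A randomized active-set DCA for directional stationarity in max-structured DC programs}, arXiv:2605.23550, 2026.
\bibitem{PRA} J.-S. Pang, M.~Razaviyayn, and A.~Alvarado, \emph{Computing B-stationary points of nonsmooth DC programs}, Math. Oper. Res., 42 (2017), pp.~95--118.
\bibitem{PL97} T.~Pham Dinh and H.~A. Le Thi, \emph{Convex analysis approach to d.c. programming: theory, algorithms and applications}, Acta Math. Vietnam., 22 (1997), pp.~289--355.
\bibitem{SW} F.~J. Solis and R.~J.-B. Wets, \emph{Minimization by random search techniques}, Math. Oper. Res., 6 (1981), pp.~19--30.
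\bibitem{Wat} S.~Watanabe, \emph{Algebraic Geometry and Statistical Learning Theory}, Cambridge University Press, 2009.
\bibitem{YC} Y.~Yomdin and G.~Comte, \emph{Tame Geometry with Application in Smooth Analysis}, Lecture Notes in Math. 1834, Springer, 2004.
\end{thebibliography}
\end{document}
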